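# Five Region Queries per Skeletal Point Are Optimal for Covering Hidden Planar Data

Claude

*Autonomous unpublished manuscript*

**Abstract—** Density based clustering explores a data set by region queries centered at data points, and the skeletal points give the cheapest cover by such queries. The ADBSCAN paper bounds a greedy rule by 6 times this optimum and asks for the smallest possible factor. We answer the question for algorithms whose only access to the data is through these queries and which must cover every point. In the plane the smallest factor is exactly 5. The upper bound is known. Our contribution is the matching lower bound, which holds for randomized algorithms with unlimited computation that receive the exact coordinates of every returned point. In the same model, the smallest factor in $d$-dimensional Euclidean space is the kissing number up to an absolute constant, and in the maximum norm it is exactly $2^d$. These are worst-case bounds over data sets of unrestricted size.

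**Keywords:** Density Based Clustering, Skeletal Points, Region Queries, Lower Bounds.

## I. INTRODUCTION

Density based algorithms such as DBSCAN [1] grow clusters from *core points*, which have at least $MinPts$ data points within distance $\epsilon$. These neighborhoods are retrieved by region queries. Wang and Hamilton [2] called a smallest set of core points whose neighborhoods cover a cluster its *skeletal points*. The ADBSCAN paper [3] compares the number of queries of an algorithm with the number of skeletal points.

We scale so that $\epsilon=1$, and call two points *adjacent* if their distance is at most 1.

**Definition 1 (Region query algorithm):** A data set is a list $D=(p_1,\dots,p_n)$ of points. An algorithm is given $n$ but no coordinates. A query at an index $i$ returns the indices and coordinates of all points adjacent to $p_i$, including $p_i$. These points are then *seen*. Any index may be queried, seen or not. The algorithm may be adaptive and randomized, and must continue until all points are seen.

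Let $\mathrm{opt}(D)$ be the least number of queries that together return all of $D$. If there is no noise, $\mathrm{opt}(D)$ is at most the total number of skeletal points. If all points are core, the two numbers are equal.

An algorithm has *approximation factor* $\rho$ if, for some constant $\beta$, it makes at most $\rho\,\mathrm{opt}(D)+\beta$ queries in expectation on every $D$.

### A. Motivation

The rule of [3] avoids querying points that are already covered. A regular pentagon together with its center can force it to make five queries where one would do. However, this example is hard only for that rule. A query at a vertex returns the center, and a second query finishes the job.

The same happens in general. If $\mathrm{opt}(D)=1$, the first answer always contains an optimal center, with its coordinates. It is therefore natural to choose the next query by the geometry of the returned points, as IDBSCAN [4] does, or at random. A lower bound has to hide an optimal center among points that the algorithm has already seen.

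### B. Our Contribution

We determine how much such choices can gain in the model of Definition 1. Let $\tau_d$ be the kissing number, the largest number of unit vectors in $\mathbb R^d$ with pairwise inner products at most $1/2$.

| Space | Known upper bound | Lower bound proved here |
|---|---|---|
| Euclidean plane | $5$ | $5$ (Theorem 1) |
| Euclidean $\mathbb R^d$, $d\ge2$ | $\tau_d$ | $\tau_{d-1}+2=\Omega(\tau_d)$ (Theorem 2) |
| Maximum norm, $d\ge2$ | $2^d$ | $2^d$ (Theorem 3) |

The lower bounds hold for every $MinPts$, on data sets in which all points are core. They do not apply to algorithms that read coordinates without querying or that center queries outside the data set.

## II. APPROXIMATION FACTOR OF THE GREEDY ALGORITHM

The *greedy algorithm* queries an unseen point as long as one exists. When all points are core, this is the query rule of [3]. We recall its standard analysis [5], [6].

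**Lemma 1:** The greedy algorithm has factor 5 in the Euclidean plane, $\tau_d$ in Euclidean $\mathbb R^d$, and $2^d$ in the maximum norm.

*Proof:* The queried points are pairwise nonadjacent, so it suffices to count how many lie in one ball of an optimal cover. Two nonadjacent points of a Euclidean unit ball subtend more than $60^\circ$ at its center. This allows at most $\tau_d$ points, and at most 5 in the plane. A unit ball of the maximum norm is a union of $2^d$ cubes of diameter 1. ∎

## III. REDUCTION TO A SCAN GAME

We first remove the freedom to choose among unseen indices.

**Definition 2 (Pattern):** A pattern consists of a fixed finite set $X$ of *candidates* and a random list $(z_0,\dots,z_q)$ of *sites* outside $X$. The list has finitely many outcomes, each satisfying the following conditions.

- (P1) No two sites are adjacent.
- (P2) The site $z_0$ is adjacent to every candidate.
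- (P3) Some candidate is adjacent to all sites and all candidates.

In the *scan game*, a player knows the pattern but not its outcome. Move 1 reveals $z_0$. Each later move is of one of two kinds.

- A *scan* reveals the hidden site with the smallest subscript.
- A *guess* $x\in X$ reveals all sites adjacent to $x$.

Revealing a site gives its subscript and coordinates. Let $Q$ be the number of moves until all sites are revealed. We may assume that a player never repeats a guess and that an algorithm never repeats a query.

**Lemma 2:** Let $K$ be a positive integer. Suppose that for some pattern every deterministic strategy has $\mathbb E[\min(Q,K)]\ge L$. Fix $\eta>0$, an integer $m\ge1$, and $MinPts$. Then every region query algorithm makes at least $(L-\eta)m$ queries in expectation on some data set with $\mathrm{opt}=m$ whose points are all core.

*Proof:* First let $m=1$, and take an integer $M\ge MinPts$. Draw the sites. Let $D$ contain $M^{q+1-i}$ copies of each $z_i$ and one copy of each candidate, in uniformly random order. By (P3), $\mathrm{opt}(D)=1$. Every site has at least $M$ copies, so by (P2) all points are core.

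All copies of a site are seen together. Given the sites and the answers so far, the unseen points are assigned uniformly to the unseen indices. Call a query *irregular* if its index is unseen and does not hold a copy of the first unseen site. If that site is $z_i$, the other unseen points number at most $(q+|X|)M^{q-i}$. Hence, as long as no irregular query has occurred, the next query is irregular with probability at most $(q+|X|)/M$.

In a run without irregular queries, the first query returns all of $X$ and the copies of $z_0$. By (P1), the later queries act as follows.

- A query at an unseen index is a scan.
- A query at a candidate is a guess.
- A query at a copy of a seen site returns nothing new.

A player can therefore simulate the algorithm, using at most one move per query. The player gives newly seen points uniformly random unseen indices, except that a queried unseen index is always given to a copy of the first hidden site. The answer is then computed from the known coordinates.

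For each outcome of the pattern and each history, the simulated answer has the law of the real answer conditioned on the query not being irregular. So the two runs can be coupled to agree through the first $K$ queries, or until both stop, except with probability $K(q+|X|)/M$. When they agree, the algorithm makes at least $\min(Q,K)$ queries. The simulation is a mixture of deterministic strategies, so the expected number of queries is at least
$$L-K^2(q+|X|)/M .$$
This is at least $L-\eta$ for large $M$.

For general $m$, take $m$ independent such data sets, placed far apart, with fixed disjoint ranges of indices. The queries in any one part form a run of a randomized algorithm for that part, which samples the other parts itself. The expected total is thus at least $(L-\eta)m$. Some fixed data set attains at least this average. ∎

**Remark 1:** Repeated points are not essential. No distance in the patterns below equals 1. Shifting $p_i$ by $i\xi$ along a fixed direction, for a small enough $\xi>0$, makes all points distinct and preserves adjacency. The shift depends only on the index, so it gives the algorithm no information.

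**Remark 2:** On these data sets, a clustering algorithm that is always correct must see every point. An unseen point could be moved far away without changing any answer, and this would remove it from its cluster.

## IV. THE OPTIMAL FACTOR IN THE PLANE

We place four short rows of candidates at the corners of a rectangle around $z_0$. One row contains the optimal center. A player who picks this row at move 2 can finish in four moves. The rectangle is shaped so that the wrong picks lose, on average, as much as the right pick gains.

### A. The Rectangle Pattern

Write $u(\theta)=(\cos\theta,\sin\theta)$. Fix an integer $b\ge2$ and a small $\delta>0$, and put
$$c=(0.45,\,0.2),\qquad e=u(142^\circ),\qquad x(s)=c+s\delta e .$$
Let $G$ consist of the four maps $(x,y)\mapsto(\pm x,\pm y)$. For $h\in G$, *row* $h$ consists of the points $h(x(s))$ with $s=1,\dots,b^2$. The set $X$ is the union of the four rows. Two rows are *partners* if they lie on the same side of the vertical axis.

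Choose $g\in G$ and $t\in\{1,\dots,b^2\}$ uniformly and independently, and call row $g$ the *true row*. Let $j=\lceil t/b\rceil$, so that $t$ lies in the *block* $\{jb-b+1,\dots,jb\}$. The sites are
$$
\begin{aligned}
z_0&=(0,0),\\
z_1&=g\big(c+0.99\,u(-72^\circ)\big),\\
z_2&=g\big(x(jb+\tfrac12)+u(-10^\circ)\big),\\
z_3&=g\big(x(jb-b+\tfrac12)+u(114^\circ)\big),\\
z_4&=g\big(x(t)+\sqrt{1-\delta^2/4}\;u(52^\circ)\big).
\end{aligned}
$$

**Lemma 3:** If $\delta$ is small enough in terms of $b$, this is a pattern, and the following hold.

1. The candidate $g(x(s))$ of the true row is adjacent to $z_1$. It is adjacent to $z_2$ iff $s\le jb$, to $z_3$ iff $s>jb-b$, and to $z_4$ iff $s=t$.
2. A candidate in the partner of the true row is adjacent to $z_1$ and to none of $z_2,z_3,z_4$.
3. A candidate in the other two rows is adjacent to none of $z_1,\dots,z_4$.

*Proof:* By symmetry, let $g$ be the identity. As $\delta\to0$, the rows shrink to the points $(\pm0.45,\pm0.2)$ and each $z_i$ tends to a point $\bar z_i$, uniformly in $t$. Strict inequalities between these limits persist for small $\delta$.

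TABLE I. SQUARED DISTANCES FROM THE LIMIT SITES, TO TWO DECIMALS

| Site | to $(0,0)$ | to $(0.45,-0.2)$ | to $(-0.45,0.2)$ | to $(-0.45,-0.2)$ |
|---|---|---|---|---|
| $\bar z_1\approx(0.756,-0.742)$ | 1.12 | **0.39** | 2.34 | 1.75 |
| $\bar z_2\approx(1.435,\ 0.026)$ | 2.06 | 1.02 | 3.58 | 3.60 |
| $\bar z_3\approx(0.043,\ 1.114)$ | 1.24 | 1.89 | 1.08 | 1.97 |
| $\bar z_4\approx(1.066,\ 0.988)$ | 2.11 | 1.79 | 2.92 | 3.71 |

The two entries nearest to 1 are exactly $1.16-0.8\sin10^\circ$ and $1.81-1.8\sin24^\circ$. Table I proves statements 2 and 3, and shows that $z_0$ is adjacent to no other site.

Any two of $\bar z_1,\dots,\bar z_4$ subtend at least $62^\circ$ at $c$. Their squared distance is therefore at least $2\cdot0.99\,(1-\cos62^\circ)>1.05$. This completes (P1). Since $|c|^2=0.2425<1/4$, the points of $X\cup\{z_0\}$ are pairwise adjacent, which gives (P2).

For statement 1, adjacency to $z_1$ follows from $|\bar z_1-c|=0.99$. For a unit vector $u$ and $\sigma=(s-r)\delta$ we have
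$$|x(s)-(x(r)+u)|^2=1+\sigma\big(\sigma-2\langle e,u\rangle\big).$$
Take $\delta b^2<1$, so that $|\sigma|<1$ in the following two cases.

- For $z_2$, we have $r=jb+\frac12$ and $\langle e,u\rangle=-\cos28^\circ$. The points are adjacent iff $s<r$.
- For $z_3$, we have $r=jb-b+\frac12$ and $\langle e,u\rangle=\cos28^\circ$. The points are adjacent iff $s>r$.

Finally, $u(52^\circ)$ is orthogonal to $e$, so
$$|x(s)-z_4|^2=1+\big((s-t)^2-\tfrac14\big)\delta^2 .$$
This is at most 1 iff $s=t$. Statement 1 follows, and $x(t)$ satisfies (P3). ∎

### B. Counting the Moves

**Lemma 4:** On the rectangle pattern, every deterministic strategy has $\mathbb E[\min(Q,6)]\ge5-4/b$.

*Proof:* Let $N$ be the number of the first move that reveals one of $z_2,z_3,z_4$. By Lemma 3, this is the first move that is either a guess in the true row or a scan made after $z_1$ has been revealed. All earlier answers depend on $g$ alone. Hence both $N$ and the choice of move $N$ are functions of $g$.

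*Step 1: $\mathbb E[\min(N,4)]\ge3$.* If move 2 is a scan, it reveals only $z_1$, so $N\ge3$ for every $g$. Otherwise move 2 is a guess in some row $h$. Consider the four values of $g$.

- If row $h$ is the true row, then $N=2$.
- If its partner is the true row, then $N\ge3$.
- For the other two values, move 2 reveals nothing new. So move 3 is the same for both. If it is a scan, it reveals only $z_1$. If it is a guess, it lies in the true row for at most one of the two values. Thus both have $N\ge3$, and at least one has $N\ge4$.

The average of $\min(N,4)$ is at least $(2+3+3+4)/4=3$.

*Step 2: $\Pr[Q\ge N+2]\ge1-2/b$.* Fix $g$. Call $j$ *bad* if move $N$ is a guess $g(x(s))$ with $s$ in block $j$. At most one of the $b$ equally likely values of $j$ is bad.

Suppose $j$ is not bad. If move $N$ is a scan, it reveals only $z_2$. If it is a guess, Lemma 3 shows that it reveals exactly one of $z_2,z_3$ and does not reveal $z_4$. In both cases the answer is determined by $g$ and $j$. So move $N+1$ is also determined by $g$ and $j$, while $t$ is still uniform in its block.

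A scan at move $N+1$ does not reach $z_4$, because one of $z_2,z_3$ is still hidden. A guess reveals $z_4$ only if it is $g(x(t))$, which has probability at most $1/b$. This proves Step 2.

We always have $\min(Q,6)\ge\min(N,4)$, and the difference is at least 2 when $Q\ge N+2$. Therefore
$$\mathbb E[\min(Q,6)]\ge3+2(1-2/b)=5-4/b. \qquad ∎$$

**Theorem 1:** The smallest approximation factor of a region query algorithm in the Euclidean plane is exactly 5. More precisely, fix $\eta>0$, $m\ge1$ and $MinPts$. Every such algorithm makes at least $(5-\eta)m$ queries in expectation on some planar data set that has $m$ skeletal points and only core points. A deterministic algorithm makes at least $5m$ queries on some such set.

*Proof:* Take $b\ge\max(2,8/\eta)$. By Lemma 4, we can apply Lemma 2 with $K=6$, $L=5-\eta/2$, and $\eta/2$ in place of $\eta$. For a deterministic algorithm the number of queries is an integer, so $\eta<1/m$ gives $5m$. Since $m$ is arbitrary, no additive constant permits a factor below 5. Lemma 1 attains 5. ∎

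## V. HIGHER DIMENSIONS

In the plane, $z_4$ is hard to cover because its disk is almost tangent to the true row. In higher dimensions, many balls can be almost tangent to one line while their centers stay far apart. We let these balls cut nested intervals from the line.

### A. Nested Intervals

Fix integers $k,b\ge1$. Put $\lambda=1/(20b)$ and $r_i=\lambda^{i+1}$ for $i\ge0$. For a word $a\in\{1,\dots,b\}^k$ and $0\le i\le k$, define
$$\mu_i(a)=\sum_{h=1}^{i}\Big(0.8+\frac{a_h}{10b}\Big)r_{h-1}.$$
Each coefficient lies in $(0.8,0.9]$, and $0.9/(1-\lambda)<1$. Hence
$$0.8\,r_i<\mu_l(a)-\mu_i(a)<r_i\qquad(0\le i<l\le k).\tag{1}$$
In particular, every $\mu_i(a)$ lies in $[0,0.05)$.

**Lemma 5:** Let $1\le i\le k$. If $a$ and $a'$ agree in their first $i$ letters, then $|\mu_k(a')-\mu_i(a)|<r_i$. Otherwise $|\mu_k(a')-\mu_i(a)|>r_i$.

*Proof:* The first claim follows from (1). For the second, let $h\le i$ be the first position where the words differ. Then $|\mu_h(a')-\mu_h(a)|\ge r_{h-1}/(10b)=2r_h$. By (1), both $\mu_k(a')-\mu_h(a')$ and $\mu_i(a)-\mu_h(a)$ lie in $[0,r_h)$. So $|\mu_k(a')-\mu_i(a)|>r_h\ge r_i$. ∎

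Call a pattern *nested* if it has one candidate $x_{a'}$ for each word $a'$, and its sites $z_0,\dots,z_{k+1}$ arise from a uniformly random word $a$ as follows.

- The sites $z_0$ and $z_1$ are fixed.
- For $1\le i\le k$, the site $z_{i+1}$ depends only on $a_1,\dots,a_i$. It is adjacent to $x_{a'}$ iff $a'$ begins with these letters.

**Lemma 6:** If a space contains a nested pattern of length $k$ for every $b$, then every region query algorithm in that space has factor at least $k+2$.

*Proof:* Fix a deterministic strategy. For $2\le s\le k+1$, call move $s$ *lucky* if it is a guess whose word begins with $a_1,\dots,a_{s-1}$. Let $E_s$ be the event that none of moves $2,\dots,s$ is lucky.

We show by induction that $E_s$ is determined by $a_1,\dots,a_{s-1}$. We also show that, on $E_s$, these letters determine the first $s$ answers and only sites among $z_0,\dots,z_{s-1}$ are revealed. This is clear for $s=1$.

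On $E_{s-1}$, move $s$ is determined by $a_1,\dots,a_{s-2}$. Whether it is lucky is therefore determined by $a_1,\dots,a_{s-1}$, and it is lucky with conditional probability at most $1/b$. A scan reveals a site with subscript at most $s-1$. A guess that is not lucky can be adjacent to $z_{i+1}$ only for $i\le s-2$. In both cases the answer is determined by the stated letters, which completes the induction.

Thus $E_{k+1}$ has probability at least $1-k/b$. On this event, $z_{k+1}$ is still hidden after $k+1$ moves. Apply Lemma 2 with $K=k+2$ and $L=(k+2)(1-k/b)$, and let $b$ and $m$ grow and $\eta$ tend to 0. ∎

### B. Euclidean Space

The vectors of a kissing configuration may be at distance exactly 1, and would then be adjacent. The offsets in (1) separate all such pairs.

**Theorem 2:** For $d\ge2$, the infimum $R_d$ of the approximation factors of region query algorithms in Euclidean $\mathbb R^d$ satisfies
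$$\tau_{d-1}+2\le R_d\le\tau_d .$$
Consequently $R_d=\Theta(\tau_d)$, with constants independent of $d$.

*Proof:* The upper bound is Lemma 1. Let $k=\tau_{d-1}$. Fix a unit vector $e$, and unit vectors $v_1,\dots,v_k$ orthogonal to $e$ with pairwise inner products at most $1/2$. With $\rho_i=\sqrt{1-r_i^2}$, put
$$x_{a'}=\mu_k(a')e,\qquad z_0=0.9e,\qquad z_1=-0.9e,\qquad z_{i+1}=\mu_i(a)e+\rho_iv_i .$$
Then
$$|x_{a'}-z_{i+1}|^2=1+(\mu_k(a')-\mu_i(a))^2-r_i^2,$$
so Lemma 5 gives the adjacency rule of a nested pattern. The candidates are adjacent to each other and to $z_0$ and $z_1$. Hence (P2) holds, and $x_a$ satisfies (P3).

For (P1), note that $|z_0-z_1|=1.8$. Each of these two sites has squared distance at least $0.85^2+\rho_i^2>1$ from $z_{i+1}$. For $1\le i<l\le k$, inequality (1) and $r_l\le r_i/20$ give
$$
\begin{aligned}
|z_{i+1}-z_{l+1}|^2&\ge0.64\,r_i^2+\rho_i^2+\rho_l^2-\rho_i\rho_l\\
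&\ge0.64\,r_i^2+\tfrac12(\rho_i^2+\rho_l^2)\\
&=1+0.14\,r_i^2-\tfrac12r_l^2>1 .
\end{aligned}
$$
Lemma 6 now gives $R_d\ge\tau_{d-1}+2$.

To compare the two bounds we use the standard method of projecting a spherical strip and averaging (see [7]), for which we claim no novelty. Let $d\ge8$, and consider the unit vectors whose last coordinate lies in $[1/\sqrt d,\,2/\sqrt d]$. Two such coordinates $h,h'$ satisfy
$$h/h'+h'/h+3hh'\le 5/2+12/d\le4,$$
which rearranges to $(1-2hh')^2\le(1-h^2)(1-h'^2)$.

Suppose the two vectors have inner product at most $1/2$. Their normalized projections to $\mathbb R^{d-1}$ then have inner product at most
$$\frac{1/2-hh'}{\sqrt{(1-h^2)(1-h'^2)}}\le\frac12 .$$
So the strip contains at most $\tau_{d-1}$ vectors of any kissing configuration. Rotating the configuration at random gives $\omega_d\tau_d\le\tau_{d-1}$, where $\omega_d$ is the normalized measure of the strip. As $d\to\infty$, $\omega_d$ tends to the probability that a standard normal variable lies in $[1,2]$. This is positive, so $R_d=\Omega(\tau_d)$. ∎

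For example, $8\le R_3\le12$ and $R_{25}\ge196562$. Since $\tau_d=\Omega(1.154^d)$ [8], every region query algorithm has a factor exponential in $d$.

### C. The Maximum Norm

**Theorem 3:** For $d\ge2$, the smallest approximation factor of a region query algorithm in $\mathbb R^d$ with the maximum norm is exactly $2^d$.

*Proof:* Let $k=2^d-2$ and let $\mathbf 1$ be the all-ones vector. Let $v_1,\dots,v_k$ be the vectors of $\{-1,1\}^d$ that contain both signs. Put
$$x_{a'}=\mu_k(a')\mathbf 1,\qquad z_0=0.9\cdot\mathbf 1,\qquad z_1=-0.9\cdot\mathbf 1,\qquad z_{i+1}=\mu_i(a)\mathbf 1+(1-r_i)v_i .$$
Because $v_i$ contains both signs,
$$\|x_{a'}-z_{i+1}\|_\infty=1-r_i+|\mu_k(a')-\mu_i(a)| .$$
Lemma 5 again gives the adjacency rule, and (P2) and (P3) follow as before. The sites lie in different orthants, and all their coordinates have absolute value at least $0.9$. This gives (P1). Lemma 6 yields the lower bound $k+2=2^d$, and Lemma 1 attains it. ∎

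## VI. RELATED WORKS

The closest earlier results fall into four groups.

1) *Offline covering.* The factor 5 for maximal independent sets in unit disk graphs is due to Marathe et al. [5]. If all coordinates are given in advance, a planar cover within $1+\eta$ of the optimum can be computed in polynomial time for every fixed $\eta>0$ [9]. Theorem 1 therefore measures the cost of discovering the data.

2) *Online covering and domination.* For points arriving one at a time, Dumitrescu, Ghosh and Tóth [6] bound the greedy rule by 5 and $\tau_d$. They prove deterministic lower bounds of 4 in the plane and $d+1$ in $\mathbb R^d$, with freely placed balls. The corresponding deterministic bound in the maximum norm is $2^d$ [10]. For online dominating set, Eidenbenz [11] proves a tight factor of 5 on unit disk graphs, and De, Khurana and Singh [12] extend this to an independent kissing number. The adversary of [12] is adaptive and presents the dominating vertex last. In our model the data set is fixed beforehand, and that vertex appears in the first answer.

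3) *Lower bound techniques.* Nested intervals on a known set of candidates are used for online hitting sets by Even and Smorodinsky [13], and in randomized form by Zhou, Cao and Zhang [14]. We borrow this idea. Here the intervals must also be cut by unit balls with pairwise nonadjacent centers. Lemma 2 combines Yao's averaging argument [15] with the familiar device of forcing an order by rapidly decreasing multiplicities.

4) *Other query models.* Borgs et al. [16] study dominating sets in general graphs under local visibility. Black and So [17] show that the kissing number governs the worst-case cost of recovering a point set by nearest-neighbor queries. Their benchmark is the number of hidden points.

We know of no earlier matching lower bound for the model of Definition 1.

## VII. CONCLUSIONS AND FUTURE WORKS

When planar data can be reached only by region queries at data points, the factor 6 of [3] can be lowered to 5 and no further. Randomization and coordinates do not change this worst case. In the same model, the greedy rule is exactly optimal in the maximum norm, and optimal up to an absolute constant in every Euclidean dimension.

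Two questions remain. The first is the exact value of $R_d$ for $d\ge3$, beginning with whether $R_3=12$. The second concerns the size of the hard data sets. For fixed $MinPts$, our planar examples have a number of points per cluster that is polynomial in $1/\eta$, but the examples of Section V are doubly exponential in $d$. We have not determined how small they can be made.
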